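\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Cg}{C_{\mathrm{g}}}
\newcommand{\Cc}{C_{\mathrm{c}}}

\begin{document}

\title{Beyond One Bit per Slot: Covert Queueing Channels\\
in Round Robin Schedulers with Many Flows per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users who each own one queue of a slotted round robin scheduler can communicate covertly at $0.6942$ bits per slot. We determine how far this rate can be raised when the users own several queues (flows), each accepting one packet per slot, and no other traffic is present. Without noise, the supremum of the capacity over all numbers and arrangements of flows is approximately $1.2394$ bits per slot if the scheduler works in gated rounds, and approximately $1.4200$ if it follows a cyclic pointer. Both values are logarithms of explicit algebraic numbers, and the converses cover all adaptive strategies. A first-come-first-served scheduler with fixed tie breaking never leaks more than one bit per slot in this setting, while gated round robin does so with five flows. For the gated rule we also prove that the best arrangement of $N$ flows falls short of the limit by $2^{-\Theta(\sqrt N)}$, and that enough flows keep the capacity above one bit per slot under independent packet drops of any probability less than one, provided that users observe their own drops.
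\end{abstract}

\begin{IEEEkeywords}
Covert Queueing Channel, Round Robin Scheduler, Multiple Flows, Capacity Limit.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} several users submit jobs to one server, the service that each of them receives depends on what the others do. An attacker can use this dependence as a side channel and learn about the traffic of a victim \cite{gong,kadloor}. Two cooperating users can go further and use it to pass messages that the system was meant to block. The resulting channel is known as a covert queueing channel (CQC), and its capacity depends on the scheduling policy.

Ghassami, Yekkehkhany and Kiyavash \cite{rr} analyzed the CQC of a slotted round robin scheduler with a sender, Alice, and a receiver, Bob. They found the noiseless capacity $\log\frac{1+\sqrt5}{2}\approx0.6942$ bits per slot, a constant that Millen \cite{millen} had obtained for a round robin processor. They also studied packet drops, for which their rate tends to zero as the drop probability tends to one. For a stable first-come-first-served (FCFS) scheduler the capacity is $0.8114$ bits per slot \cite{fcfs}. These numbers favor round robin, as does the side channel analysis of \cite{kadloor}.

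Each user in \cite{rr} owns exactly one queue. A round robin scheduler, however, usually keeps a queue for each flow or process, and a user can open several. We ask how much the rate of \cite{rr} can be improved in this way. The direct extension of the known scheme keeps one flow of Bob backlogged and lets Alice place between $0$ and $k$ packets between two of his services. This is a simple timing channel in the sense of \cite{mm}, and its rate increases to one bit per slot as $k$ grows. Since in each slot Bob is either served or not, one bit may look like the limit.

It is not the limit. A round robin scheduler has a hidden state, namely the time at which a round begins or the position of a pointer. Alice can set this state, and Bob can read it from the \emph{order} in which his own flows are served. Reading a hidden position from the order of completion is an old idea, which underlies the disk arm channel \cite{kvm,karger}. In a slotted queue, each packet that Bob spends on such a reading takes up a slot, changes the hidden state, and also marks time for the ordinary timing channel. We find the exact optimum of this trade-off. We are not aware of an earlier rate above one bit per slot for a round robin CQC.

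We treat two forms of round robin. The \emph{gated} rule is the rule of \cite{rr}, applied to $N$ flows. The \emph{cyclic} rule is the one studied in \cite{gong}. Throughout, all flows belong to Alice or Bob, they know the arrangement of the flows, and the limit of one arrival per slot applies to each flow. Our contributions are as follows.
\begin{itemize}
\item The supremum of the noiseless capacity over all arrangements is approximately $1.2394$ bits per slot for the gated rule and $1.4200$ for the cyclic rule. FCFS with fixed tie breaking is limited to one bit per slot, so multiple flows reverse the ranking of the two policies (Section~\ref{sec:coding}).
\item For the gated rule without noise, five flows already give $1.06$ bits per slot (Example~\ref{ex:five}), and the best arrangement of $N$ flows misses the limit by $2^{-\Theta(\sqrt N)}$ (Section~\ref{sec:finite}).
\item For the gated rule and every drop probability $\delta<1$, some arrangement has capacity above one bit per slot, when drops are independent and users observe their own drops (Section~\ref{sec:noisy}).
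\end{itemize}

\section{System Model}
\label{sec:model}

There are $N$ flows, numbered $1,\dots,N$, each with its own first-in-first-out queue. A \emph{layout} is a word in $\{A,B\}^N$ that assigns each flow to Alice or to Bob. Time is slotted and the queues are initially empty. At the beginning of a slot, a user may send one packet to each of any subset of his or her flows. After these arrivals, the scheduler serves one packet if any is present, according to one of the following rules.
\begin{itemize}
\item \emph{Gated rule.} If no round is in progress, a new round begins, consisting of the flows that are nonempty at this moment. The round serves one packet from each of them, in increasing order and in consecutive slots. A flow that becomes nonempty later must wait for the next round.
\item \emph{Cyclic rule.} A pointer marks the flow $p$ that was served last, with $p=N$ initially. The scheduler serves the first nonempty flow in the order $p+1,\dots,N,1,\dots,p$.
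\end{itemize}
The gated rule with layout $BA$ is the system of \cite{rr}.

A service is acknowledged to the owner of the packet at the end of the slot. We write $Y_t=i$ if flow $i$ of Bob is served in slot $t$, and $Y_t=0$ if none of his flows is served. We call $Y^n=(Y_1,\dots,Y_n)$ Bob's \emph{view}. The users are not told the round boundaries or the pointer. There are no packet drops until Section~\ref{sec:noisy}.

Our converses impose no stability condition. Our schemes can be run in blocks that begin and end with empty queues, so their queues are bounded. Pausing between blocks brings the total load down to any $\rho<1$ and retains at least a fraction $\rho$ of the rate. Requiring a load strictly less than one therefore changes none of the results.

\section{Coding Theorems}
\label{sec:coding}

All logarithms written as $\log$ are in base $2$.

\begin{definition}
In an $(n,M,\epsilon)$-code, Alice chooses her arrivals in each slot as a function of a uniform message in $\{1,\dots,M\}$ and of her past observations. Bob chooses his arrivals as a function of his past observations. After slot $n$ he estimates the message, with error probability at most $\epsilon$.
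\end{definition}

\begin{definition}
A rate $R$ is achievable if there are $(n,M_n,\epsilon_n)$-codes with $\epsilon_n\to0$ and $\liminf_n\frac1n\log M_n\ge R$. The capacity of a layout is the supremum of the achievable rates. The largest capacity of a layout with $N$ flows is denoted by $\Cg(N)$ for the gated rule and by $\Cc(N)$ for the cyclic rule.
\end{definition}

Both $\Cg(N)$ and $\Cc(N)$ are nondecreasing, since flows can be left unused. Private or common randomness would not help, since it can be fixed at its best value. The converses rest on the following observation.

\begin{lemma}
\label{lem:count}
If every strategy of Bob admits at most $V_n$ views of length $n$, as Alice's arrivals range over all possibilities, then the capacity is at most $\limsup_n\frac1n\log V_n$.
\end{lemma}
\begin{proof}
Each message determines one view, and correctly decoded messages have different views. Hence $(1-\epsilon)M\le V_n$.
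\end{proof}

Consider FCFS, with simultaneous arrivals ordered by a fixed priority among the flows. Bob's packets leave in an order that he knows, so for a given strategy his view is determined by the set of slots in which he is served. Thus $V_n\le2^n$, and the capacity is at most one bit per slot for every layout. The next example shows that round robin behaves differently.

\begin{example}
\label{ex:five}
Take the gated rule and the layout $ABABA$, so that Bob owns flows $2$ and $4$. After an initial round in which he is served once, his view is built from words. He starts a word by sending a packet to flow $4$. If it is not served in that slot, he sends a packet to flow $2$ in the next slot. The word ends when he has no packet left. Alice can produce the following words, where $0^r$ denotes $r$ zeros.
\begin{itemize}
\item The word $4$. A round begins in the first slot, with no flow ahead of flow $4$.
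\item The words $0^r\,4\,0^a\,2$ with $r\in\{1,2\}$ and $a\in\{0,1,2\}$. A round begins in the first slot and contains $r$ of the flows $1$ and $3$. Flow $2$ misses this round. The $a$ zeros are supplied by flow $5$ in this round and flow $1$ in the next.
\item The words $0^r\,2\,0^a\,4$ with $r\in\{1,2\}$ and $a\in\{0,1\}$. The first zero is a service of flow $5$, which Alice added to the previous round. The new round begins in the second slot and contains both flows of Bob. It contains flow $1$ if $r=2$, and flow $3$ if $a=1$.
\end{itemize}
No word is a prefix of another. By Shannon's formula for noiseless symbols of unequal durations \cite{shannon}, the rate is $\log(1/z)$, where $z>0$ makes the sum of $z^{\text{length}}$ over the words equal to one:
\[
z+2z^3+4z^4+3z^5+z^6=1 .
\]
The left side equals $71/64$ at $z=1/2$, so the rate exceeds one. Numerically it is $1.060$ bits per slot.
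\end{example}

\subsection{The Gated Rule}
\label{sec:gated}

Let $u\approx0.73476$ be the unique positive root of
\begin{equation}
\label{eq:u}
u^7+3u^6+u^5+3u^4+2u^3-2u-1=0,
\end{equation}
and define
\[
x=\frac{u}{1+u},\qquad g_j=u^{j-1}(j+u),\qquad j(r)=\min\{r,3\}.
\]
Note that $x<1/2$ and $\sum_{a\ge0}x^{a+1}=u$. The polynomial in \eqref{eq:u} changes sign between $0.734$ and $0.735$, which gives $2(1-u)<u^2<3(1-u)$. Since $g_{j+1}-g_j=u^{j-1}\big(u^2-j(1-u)\big)$, it follows that
\begin{equation}
\label{eq:g}
\max_{0\le j\le r}g_j=g_{j(r)},\qquad g_0=1,\qquad g_1-g_0>1-u,\qquad g_2-g_1>1-u.
\end{equation}
Moreover,
\begin{equation}
\label{eq:one}
\sum_{r\ge0}x^{r+1}g_{j(r)}=u+\frac{u^4(2+u+3u^2+u^3)}{(1+u)^3}=1,
\end{equation}
where the last equality is a rearrangement of \eqref{eq:u}.

We now extend Example~\ref{ex:five} to a scheme with up to three probes per round. For $L\ge3$, take the layout $(A^LB)^LA^L$, which has $L^2+2L$ flows. Call Bob's flows $b_1>b_2>\dots>b_L$. After an initial round in which Bob is served once, his view is again built from words, and a word ends when he has no packet left. A word consists of one or more \emph{cycles}, each of which ends with his last service in a round. We number the slots of a cycle from $0$.
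\begin{itemize}
\item \emph{Bob's strategy.} In the first cycle of a word, he sends a packet in slot $0$. In every cycle, and for $i=1,2,3$, he sends a \emph{probe} in slot $i$ if he was not served in slots $0,\dots,i-1$. The $k$-th packet that he sends within a word goes to $b_k$. Within a round, his newer packets are therefore served before his older ones.
\item \emph{Alice's strategy.} Let $w\ge1$ be the number of Bob's packets present in slot $0$. For this cycle, the message specifies $r\ge0$, $\tau\in\{0,\dots,j(r)\}$, and $a_1,\dots,a_{e-1}\ge0$, where $e=w+\tau$. Alice makes the round begin in slot $\tau$, by having included $\tau$ flows of her last block $A^L$ in the previous round. The round then contains $e$ flows of Bob. In slot $\tau$ she sends packets to $r-\tau$ flows of her first block, to $a_i$ flows between the $i$-th and the $(i+1)$-th of these $e$ flows, and to as many flows of her last block as the next cycle requires.
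\end{itemize}
Bob is first served in slot $r$, and the served packet is the newest one that he had sent by slot $\tau$. He thus learns $r$ and $\tau$, hence $e$, and then reads the $a_i$ as the numbers of zeros between his services. The $j(r)-\tau$ probes that missed the round are carried into the next cycle. The word ends exactly when $\tau=j(r)$. The layout has enough flows for every word that lasts at most $L$ slots.

\begin{lemma}
\label{lem:words}
Let $\Gamma(z)$ be the sum of $z^{\text{length}}$ over the words of all lengths. Then $\Gamma(x)=1$, and $\Gamma(z_0)<\infty$ for some $z_0>x$.
\end{lemma}
\begin{proof}
Put $v=z/(1-z)$. After summing over the $a_i$, a cycle contributes $z^{r+1}v^{w+\tau-1}$. The first cycle has $w=1$. The cycle that follows a nonfinal cycle $(r,\tau)$ has $w=j(r)-\tau$. Move the factor $v^{w-1}$ of each cycle to its predecessor. A nonfinal cycle then contributes $z^{r+1}v^{j(r)-1}$ for each of its $j(r)$ values of $\tau$, and the final cycle contributes $z^{r+1}v^{j(r)}$. Hence $\Gamma=F_1\sum_{k\ge0}F_0^k$, where
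\[
F_0(z)=\sum_{r\ge0}j(r)z^{r+1}v^{j(r)-1},\qquad F_1(z)=\sum_{r\ge0}z^{r+1}v^{j(r)} .
\]
By \eqref{eq:one}, $F_0(x)+F_1(x)=1$, so $\Gamma(x)=1$. Both functions are continuous on $(0,1)$ and $F_0(x)<1$, which gives the second claim.
\end{proof}

As $L$ grows, this scheme is optimal among all layouts and strategies.

\begin{theorem}
\label{thm:gated}
For the gated rule without packet drops,
\[
\Cg^*:=\sup_N\Cg(N)=\log\Big(1+\frac1u\Big)\approx1.2394,
\]
where $u$ is the positive root of \eqref{eq:u}.
\end{theorem}
The proof is given in Appendix~\ref{app:gated}.

\subsection{The Cyclic Rule}

Under the cyclic rule, a single packet of Alice can move the pointer to any of her flows that precede the next nonempty flow of Bob. In our scheme, as soon as Bob notices that he has lost a slot, he sends two probes that cut this interval into three parts. His next service tells him which part contains the pointer. Each run of zeros thus carries an extra ternary symbol.

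\begin{theorem}
\label{thm:cyclic}
For the cyclic rule without packet drops,
\[
\sup_N\Cc(N)=\log\lambda\approx1.4200,
\]
where $\lambda\approx2.6759$ is the real root of $\lambda^3=\lambda^2+12$.
\end{theorem}
The proof is given in Appendix~\ref{app:cyclic}. This rate is more than twice the rate of \cite{rr}.

\section{Finite-Flow Regime}
\label{sec:finite}

We next ask how many flows are needed to approach $\Cg^*$. The scheme of Section~\ref{sec:gated} uses about $L^2$ flows, and its loss is exponentially small in $L$. One might hope to save most of these flows by reusing them. The following theorem shows that the square is unavoidable.

\begin{theorem}
\label{thm:finite}
For the gated rule without packet drops, there are constants $c_1,c_2>0$ such that for all sufficiently large $N$,
\[
2^{-c_1\sqrt N}\le\Cg^*-\Cg(N)\le2^{-c_2\sqrt N}.
\]
\end{theorem}
The proof is given in Appendix~\ref{app:finite}. Thus no layout attains $\Cg^*$, and $\Theta(\log^2(1/\epsilon))$ flows are necessary and sufficient to come within $\epsilon$ of it. The reason is that a nearly optimal Bob can be forced to place $L$ successive probes in decreasing order, with $L$ flows of Alice between each probe and the next.

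\section{Noisy Channel Case}
\label{sec:noisy}

We now adopt the noise model of \cite{rr}. Every packet of either user is dropped before it reaches its queue with probability $\delta$, independently of everything else. Users know the lengths of their own queues at the end of each slot, so their observations include their own drops.

With one flow per user, only $1-\delta$ packets of Alice per slot can get through on average. With many flows, the users can make the rounds long and fill the next round by retransmission while the current one is being served. Only the probes, which must arrive in a particular slot, remain exposed to the noise. A dropped probe reveals nothing about the message, but it also takes up no slot.

\begin{theorem}
\label{thm:noisy}
For the gated rule with independent drops that are observed by their senders, and for every $\delta\in[0,1)$, there is a layout, depending on $\delta$, whose capacity is strictly greater than one bit per slot.
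\end{theorem}
The proof is given in Appendix~\ref{app:noisy}. Hence, if the number of flows is unrestricted, no fixed rate of random dropping below one brings gated round robin down to the level of noiseless FCFS.

\section{Conclusion}

We determined how much the noiseless round robin CQC gains from multiple flows. The rate $0.6942$ rises to $1.2394$ bits per slot under the gated rule and to $1.4200$ under the cyclic rule, and no layout or strategy does better. Round robin is therefore safer than FCFS with one flow per user and can be less safe with several. For the gated rule we also found the number of flows needed to approach the limit, and showed that enough flows overcome random drops. The order of convergence for the cyclic rule, where our construction uses a number of flows exponential in its block length, remains open. So do the exact limits with drops.

\appendices

\section{Proof of Theorem \ref{thm:gated}}
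\label{app:gated}

\noindent\textbf{Converse:}
Fix a layout with $N$ flows and a strategy of Bob, extended arbitrarily to views of all lengths. Whenever Bob is served for the first time in a round, we annotate his view with the set $E$ of his flows in that round. The annotations serve only for counting, and his strategy does not depend on them. An annotated view is \emph{feasible} if some arrival sequence of Alice produces it.

A \emph{node} is a feasible annotated view that is empty or ends with Bob's last service in a round. Its length in slots is $|\nu|$, and its \emph{generation} is its number of annotations. The nodes form a tree under extension. Bob's queue lengths are determined by his view. Let $w(\nu)$ be the larger of $1$ and the number of his flows that are nonempty at the end of $\nu$.

\begin{lemma}
\label{lem:gen}
Let $0<z<1$. Suppose that $\sum_\nu z^{|\nu|}\le\beta$ over every generation, for a constant $\beta$ that does not depend on Bob's strategy. Then the capacity is at most $\log(1/z)$.
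\end{lemma}
\begin{proof}
A node of length at most $n$ has generation at most $n$, so there are at most $(n+1)\beta z^{-n}$ such nodes. A view of length $n$ consists of the view of such a node, followed by a string in which each flow appears at most once. For each node there are at most $(n+1)^N$ such strings. Now apply Lemma~\ref{lem:count}.
\end{proof}

For a child $\nu'$ of $\nu$, define the weight
\[
\mu(\nu,\nu')=x^{|\nu'|-|\nu|}\,u^{w(\nu')-w(\nu)} .
\]
We show that the weights of the children of $\nu$ sum to at most one. Write $w=w(\nu)$ and number the slots after $\nu$ from $0$. Let $S_i=S_i(\nu)$ be the set of Bob's nonempty flows after the arrivals of slot $i$, if he sees zeros in slots $0,\dots,i-1$. These sets are determined by his strategy, and $S_0\subseteq S_1\subseteq\cdots$.

A child extends $\nu$ by $r\ge0$ zeros, followed by the flows of a set $E$ in increasing order, separated by runs of $a_1,\dots,a_{e-1}\ge0$ zeros, where $e=|E|$. The round that serves $E$ begins in one of the slots $0,\dots,r$. Hence $E$ is a nonempty member of the list $S_0,\dots,S_r$. We call every triple $(r,E,a)$ of this form a \emph{candidate}, whether or not it is feasible.

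Fix $r$. Let $m=|S_r|$, and let $k\le r+1$ be the number of distinct nonempty sets in the list. If $k=0$, there is no candidate. Otherwise the smallest of these sets has at least $w$ elements, so $m\ge w+k-1$. The flows in $S_r\setminus E$ are still nonempty at the end of the child, so $w(\nu')\ge\max\{1,m-e\}$. The weight of a child is therefore at most the \emph{nominal weight} of its candidate,
\begin{equation}
\label{eq:nominal}
x^{r+1}\,u^{\max\{1,m-e\}-w}\prod_{i=1}^{e-1}x^{a_i+1}.
\end{equation}
The sum of \eqref{eq:nominal} over $a$ is $x^{r+1}u^{m-w}$ for $E=S_r$, and $x^{r+1}u^{m-w-1}$ for each of the other $k-1$ sets. The total nominal weight for this $r$ is thus
\begin{equation}
\label{eq:perr}
x^{r+1}u^{m-w-1}(k-1+u)=x^{r+1}u^{m-(w+k-1)}g_{k-1}\le x^{r+1}g_{j(r)},
\end{equation}
where we used \eqref{eq:g}. Summing over $r$ and applying \eqref{eq:one} gives
\begin{equation}
\label{eq:sub}
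\sum_{\nu'}\mu(\nu,\nu')\le1 .
\end{equation}
By induction, $\sum_\nu x^{|\nu|}u^{w(\nu)-1}\le1$ over every generation. Since $w(\nu)\le N$, Lemma~\ref{lem:gen} applies with $z=x$ and $\beta=u^{-N}$. Hence $\Cg(N)\le\log(1/x)=\log(1+1/u)$.

\medskip
\noindent\textbf{Achievability:}
Use the scheme of Section~\ref{sec:gated} with the words of length at most $L$, and let $\Gamma_L(z)$ be their generating polynomial. These words can be concatenated freely, and Bob decodes them without error. By Shannon's formula \cite{shannon}, the rate $\log(1/x_L)$ is achievable, where $x_L\ge x$ solves $\Gamma_L(x_L)=1$. Every word has length at least one, so $1=\Gamma_L(x_L)\ge(x_L/x)\Gamma_L(x)$. By Lemma~\ref{lem:words}, $\Gamma_L(x)\ge1-\Gamma(z_0)(x/z_0)^L$. Therefore
\begin{equation}
\label{eq:ach}
\Cg(L^2+2L)\ge\log\frac1x+\log\Gamma_L(x)\ge\log\frac1x-O\big((x/z_0)^L\big).
\end{equation}
Letting $L\to\infty$ finishes the proof. \hfill$\square$

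\section{Proof of Theorem \ref{thm:cyclic}}
\label{app:cyclic}

\noindent\textbf{Converse:}
Put $y=\lambda/2$. Evaluating $\lambda^3-\lambda^2$ at $8/3$ and at $3$ shows that $4/3<y<3/2$. Over the positive integers, $ky^{-(k-1)}$ is therefore largest at $k=3$, and
\begin{equation}
\label{eq:k}
ky^{-(k-1)}\le\frac3{y^2}=\frac{12}{\lambda^2}=\lambda-1\qquad(k=1,2,\dots).
\end{equation}

Fix a layout and a strategy of Bob. Let $S_t$ be the set of his nonempty flows after the arrivals of slot $t$. It is a function of $Y^{t-1}$. If $S_t\ne\emptyset$, its \emph{head} is its first element in the cyclic order after the pointer. The output $Y_t$ is either $0$ or the head.

Call slot $t$ \emph{fresh} if $t=1$ or $Y_{t-1}\ne0$. In a fresh slot Bob knows the pointer. We then let $\mathcal K_t$ consist of the head alone, with $\mathcal K_t=\emptyset$ if $S_t=\emptyset$. In any other slot we let
\[
\mathcal K_t=\mathcal K_{t-1}\cup(S_t\setminus S_{t-1}).
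\]
If $Y_{t-1}=0$, then $S_{t-1}\subseteq S_t$, and the pointer has not reached or passed a member of $S_{t-1}$. The new head is thus either the old head or a member of $S_t\setminus S_{t-1}$. By induction the head, when it exists, belongs to $\mathcal K_t$. Hence $Y_t\in\{0\}\cup\mathcal K_t$, and $\mathcal K_t$ is a function of $Y^{t-1}$.

In a fresh slot, give each possible output the weight $1/2$. In any other slot, give the output $0$ the weight $1/\lambda$, and each member of $\mathcal K_t$ the weight $(1-1/\lambda)/|\mathcal K_t|$. Let $Q(Y^n)$ be the product of the weights along a view. The weights in each slot sum to at most one, so $Q$ sums to at most one over all possible views.

Consider a view with $b$ nonzero entries and $f$ fresh slots, and note that $f\ge b$. Let $k_1,k_2,\dots$ be the values of $|\mathcal K_t|$ in the nonfresh slots with $Y_t\ne0$. The sum $\sum_i(k_i-1)$ is at most the number of times that an empty flow of Bob receives a packet. Between two such events in the same flow, that flow is served. Hence $\sum_i(k_i-1)\le b+N$, and \eqref{eq:k} gives
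\[
Q(Y^n)=\lambda^{-n}y^{f}\prod_i\frac{\lambda-1}{k_i}\ge\lambda^{-n}y^{f-\sum_i(k_i-1)}\ge\lambda^{-n}y^{-N}.
\]
There are thus at most $y^N\lambda^n$ views, and Lemma~\ref{lem:count} yields $\Cc(N)\le\log\lambda$.

\medskip
\noindent\textbf{Achievability:}
Fix integers $a\ge R\ge1$ and let $N=2a3^R$. Identify the flows with the residues modulo $N$. Bob owns the even flows and Alice the odd flows, so the pointer starts at Bob's flow $0$. One block carries a sequence of triples $(r_i,c_i,s_i)$, $1\le i\le R$, of positive integers with
\[
c_i\le3,\qquad\sum_{i=1}^Rr_i=a,\qquad\sum_{i=1}^Rs_i=2R,\qquad s_1+\dots+s_i\le2i\quad\text{for all }i.
\]
In the first slot of the block, Bob sends a packet to flow $0$. The block has $R$ stages, the first of which begins in that slot. Stage $i$ consists of $r_i$ services of Alice followed by $s_i$ services of Bob.

Let $p$ be the pointer at the start of stage $i$, and let $d=2a3^{R-i}$. We maintain the following invariant at the start of the stage. Alice has no packet left from earlier stages. Bob has $1+2(i-1)-\sum_{l<i}s_l\ge1$ packets, in distinct flows. These flows and $p$ are multiples of $3d$.

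In the first slot of the stage, Alice sends packets to the flows
\[
p+(c_i-1)d+2l-1,\qquad l=1,\dots,r_i .
\]
They lie strictly between $p+(c_i-1)d$ and $p+c_id$. Bob has no packet strictly between $p$ and $p+3d$, so her first packet is served. Bob sees that a run of zeros has begun. In the second slot he sends probes to $p+d$ and $p+2d$. Neither probe lies between two packets of Alice, so her $r_i$ packets are served consecutively. The next flow served is $p+d$ if $c_i=1$, and $p+2d$ if $c_i=2$. If $c_i=3$, it is one of Bob's older flows, because all of them precede the probes in the cyclic order. Bob thus learns $c_i$. Alice then waits until he has been served $s_i$ times. He is left with $1+2i-\sum_{l\le i}s_l\ge1$ packets. Their flows and the pointer are multiples of $d$, which restores the invariant.

After stage $R$, one more slot serves Bob's last packet. The block lasts $a+2R+1$ slots, and the run lengths in the view determine all $r_i$ and $s_i$. The system is now empty, with the pointer at an even flow known to both users. By rotational symmetry, the next block can begin.

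Every composition of $2R$ into $R$ positive parts has a cyclic shift that satisfies the partial sum condition: start just after a minimum of the partial sums of $2-s_i$. This is the usual cycle lemma argument \cite{dm}. The number of messages per block is therefore at least
\[
3^R\binom{a-1}{R-1}\frac1R\binom{2R-1}{R-1}.
\]
Let $\alpha=\lambda/(\lambda-1)$ and $a=\lceil\alpha R\rceil$. The binary entropy function $h$ satisfies $\alpha h(1/\alpha)=\alpha\log\lambda-\log(\lambda-1)$. As $R\to\infty$, the resulting lower bound on the rate tends to
\[
\frac{\log12+\alpha h(1/\alpha)}{\alpha+2}=\frac{2\log\lambda+\alpha\log\lambda}{\alpha+2}=\log\lambda,
\]
where we used $12/(\lambda-1)=\lambda^2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:finite}}
\label{app:finite}

The upper bound on the gap follows from \eqref{eq:ach} with $L=\lfloor\sqrt{N+1}\rfloor-1$.

For the lower bound, fix a layout with $N\ge2$ flows and a strategy of Bob. We use the notation of Appendix~\ref{app:gated} and set $L=\lceil\sqrt N\rceil\ge2$. By \eqref{eq:sub}, the weights $\mu$ are the transition probabilities of a Markov chain on the nodes, which is killed at $\nu$ with probability $D(\nu)=1-\sum_{\nu'}\mu(\nu,\nu')$. Call $\nu$ \emph{tight} if
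\[
D(\nu)<\varepsilon:=(1-u)x^{L+3}.
\]

\emph{Step 1: Structure of a tight node.}
The quantity $D(\nu)$ is the sum of the slacks in \eqref{eq:perr} and of the amounts by which the candidates fall short of their nominal weights. Let $r\le2$. By \eqref{eq:g}, the slack in \eqref{eq:perr} is at least $(1-u)x^{r+1}\ge\varepsilon$ unless $k=r+1$ and $m=w+r$. This includes the case $k=0$, in which the total nominal weight is zero. A tight node therefore satisfies
\begin{equation}
\label{eq:sizes}
|S_r(\nu)|=w(\nu)+r,\qquad r=0,1,2.
\end{equation}
Call a candidate \emph{good} if it is feasible and its child has $w(\nu')=\max\{1,m-e\}$. A good candidate attains its nominal weight. Any other candidate loses at least a fraction $1-u$ of it. At a tight node, the candidates that are not good thus have total nominal weight less than $x^{L+3}$.

By \eqref{eq:sizes}, the candidates with $r=0$ have total nominal weight $x$, and the good ones among them have $w(\nu')=1$. From a tight node, the chain therefore moves to a node with $w=1$ with probability at least $x-x^{L+3}\ge x/2$.

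\emph{Step 2: Probes must descend.}
Let $\nu$ be tight with $w(\nu)=1$, and write $S_0(\nu)=\{p\}$ and $S_1(\nu)=\{p,q\}$. The candidate with $r=1$ and $E=\{p\}$ has nominal weight $x^2$, so it is good. Call this child $\nu^+$. It extends the view by $(0,p)$, it has $\mu(\nu,\nu^+)=x^2$ and $w(\nu^+)=1$, and it leaves $q$ nonempty.

The candidates with $r=1$, $E=\{p,q\}$ and $a_1\le L$ have nominal weight $x^{a_1+3}\ge x^{L+3}$, so they are good as well. Feasibility for $a_1=L$ shows that at least $L$ flows of Alice lie between $p$ and $q$.

Suppose that $q>p$. The child with $a_1=2$ then extends the view by $(0,p,0,0,q)$. The first four entries give the same view as $\nu^+$ followed by two zeros. Since Bob's strategy depends only on his view, his set of nonempty flows in the fifth slot is $S_2(\nu^+)$. This child is good, so at most one of his flows is nonempty after that slot. Hence $|S_2(\nu^+)|\le2$, and by \eqref{eq:sizes} the node $\nu^+$ is not tight. We conclude that if $\nu^+$ is tight, then $q<p$ and $S_0(\nu^+)=\{q\}$.

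\emph{Step 3: Tightness cannot persist.}
Start from a node $\nu_0$ with $w(\nu_0)=1$, and put $\nu_{i+1}=\nu_i^+$ as long as $\nu_i$ is tight. If $\nu_0,\dots,\nu_L$ were all tight, Step 2 would give flows $p_0>p_1>\dots>p_L$ of Bob, with at least $L$ flows of Alice between each consecutive pair. This is impossible because $N\le L^2$. Together with Step 1, this shows that from any node the chain is killed within $L+2$ steps with probability at least
\[
\eta=\tfrac12x^{2L+1}\varepsilon .
\]

\emph{Step 4: The loss in rate.}
For a node $\nu$, let
\[
T_\nu(z)=\sum_{\nu'}z^{|\nu'|-|\nu|}u^{w(\nu')-w(\nu)},
\]
where $\nu'$ ranges over the descendants $L+2$ generations below $\nu$. Step 3 gives $T_\nu(x)\le1-\eta$. Over the children $\nu'$ of any node $\nu$, the description of the candidates gives
\begin{equation}
\label{eq:half}
\sum_{\nu'}2^{-(|\nu'|-|\nu|)}\le\sum_{r\ge0}(r+1)2^{-(r+1)}=2 .
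\end{equation}
Hence $T_\nu(1/2)\le\beta:=2^{L+2}u^{-N}$. Put $\theta=\eta/(2\ln\beta)\le1/2$ and $z=x^{1-\theta}2^{-\theta}\le1/2$. By H\"older's inequality,
\[
T_\nu(z)\le(1-\eta)^{1-\theta}\beta^\theta\le\exp(-\eta/2+\eta/2)=1 .
\]
Iterating gives $\sum_\nu z^{|\nu|}\le u^{-N}$ over every generation divisible by $L+2$. With \eqref{eq:half}, we get $\sum_\nu z^{|\nu|}\le\beta$ over every generation. Lemma~\ref{lem:gen} now yields
\[
\Cg(N)\le\log\frac1z=\Cg^*-\theta\log\frac1{2x}.
\]
Here $2x<1$, $\eta=2^{-O(\sqrt N)}$ and $\ln\beta=O(N)$. The gap is therefore at least $2^{-O(\sqrt N)}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:noisy}}
\label{app:noisy}

Let $s=1-\delta$. Let $m$ be a large even integer, and put $K=m^4$ and $T=\lfloor sm/4\rfloor$. Asymptotic notation refers to $m\to\infty$ with $\delta$ fixed. In increasing order, the flows are
\[
\mathcal A_0,\ q,\ \mathcal A_1,\ p_1,\ \mathcal A_2,\ p_2,\ \dots,\ \mathcal A_m,\ p_m,\ f .
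\]
Bob owns $q$ and $p_1,\dots,p_m$. Alice owns the flow $f$ and the sets $\mathcal A_i$, each of which has $m$ flows. Thus $N=O(m^2)$. We construct a block of fixed length whose mutual information in bits exceeds its length in slots.

\emph{Input.}
For $1\le k\le K$ and $1\le i\le m$, let $G_{k,i}$ be independent copies of a variable $G$ with $P(G=g)=2^{-g-1}$ for $0\le g<m$ and $P(G=m)=2^{-m}$. Then
\[
\mathbb E[G]\le1,\qquad H(G)=2-2^{1-m},\qquad\mathbb E[\log(1+G)]\ge\tfrac14+\tfrac14\log3>\tfrac58 .
\]
Given these variables, choose $U_k$ independently and uniformly in $\{0,\dots,G_{k,1}\}$ for even $k$. For odd $k$, put $U_k=0$. Alice's input $X$ consists of all $G_{k,i}$ and $U_k$.

\emph{Planned rounds.}
Round $k\in\{1,\dots,K\}$ is to contain $p_1,\dots,p_m$, and $G_{k,i}$ flows of $\mathcal A_i$ for each $i\ge2$. If $U_k=0$, it also contains $G_{k,1}$ flows of $\mathcal A_1$. If $U_k\ge1$, it instead contains $U_k-1$ flows of $\mathcal A_0$ and $G_{k,1}-U_k$ flows of $\mathcal A_1$, and $f$ is added to round $k-1$.

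\emph{Loading.}
In the first slot, Alice sends a packet to every flow of $\mathcal A_0$ and Bob sends one to every $p_i$. The surviving packets form round $0$. For $0\le k<K$, each user waits for the first service of one of his or her packets planned for round $k$. During the next $T$ slots, the user sends to every own flow planned for round $k+1$, repeating in each flow until one packet gets through.

The rounds contain exactly the planned packets, apart from the probes described below, if the following three conditions hold.
\begin{enumerate}
\item Round $0$ contains a packet of Alice and more than $T$ packets of Bob.
\item For every $k\ge1$, there is an $i$ with $2\le i\le m/2$ and $G_{k,i}>0$.
\item No planned packet is dropped in all of its $T$ attempts.
\end{enumerate}
Indeed, by the first two conditions, at least $T$ slots of round $k$ remain when either user starts loading. By the third, all packets for round $k+1$ then arrive during round $k$, after its first slot. The three conditions fail with probabilities at most $2^{-\Omega(m)}$, $K2^{1-m/2}$ and $KN\delta^T$, respectively. The first of these is a Chernoff bound and the others are union bounds.

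\emph{Probing.}
For even $k$, if Bob sees a zero right after the service of $p_m$ in round $k-1$, he sends one probe to $q$ in the following slot. He does not repeat it. Attach to each even $k$ an independent coin with success probability $s$, which decides whether this probe survives. Let $B_k=1$ if $G_{k,1}\ge1$ and the coin succeeds, and let $B_k=0$ otherwise.

Suppose that the three conditions hold. The numbers of zeros between consecutive services of the flows $p_i$, from the end of round $0$ onward, are then exactly the $G_{k,i}$. The probe is sent if and only if $G_{k,1}\ge1$, so Bob knows $B_k$. Suppose that $B_k=1$. If $U_k=0$, round $k$ began one slot before the probe arrived, and the probe is served at the start of round $k+1$. If $U_k\ge1$, the first zero was the service of $f$. The probe then joins round $k$ and is served after exactly $U_k$ zeros. In both cases Bob learns $U_k$. He therefore recovers
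\[
Z=\big((G_{k,i})_{k,i},\ (B_k,B_kU_k)_{k\text{ even}}\big).
\]

\emph{Block length.}
Under the three conditions, rounds $0,\dots,K$ last at most
\[
2m+\sum_{k,i}(1+G_{k,i})+\sum_{k\text{ even}}B_k
\]
slots. This random variable has mean at most $2m+2Km+sK/4$ and variance $O(m^5)$. By Chebyshev's inequality, it exceeds
\[
n_0=\big\lceil2m+2Km+sK/4+m^{7/2}\big\rceil
\]
with probability $O(m^{-2})$. Whether or not the plan succeeds, the users stop sending after slot $n_0$ and never send to a flow that holds two packets. The latter restriction has no effect when the three conditions hold. After $2N$ further slots the system is certainly empty. Successive blocks of length
\[
n=n_0+2N=2Km+\tfrac14sK+o(K)
\]
thus form a discrete memoryless channel, whose input is $X$ and whose output $Y$ consists of Bob's observations in the block.

\emph{Mutual information.}
Given the $G_{k,i}$, the $B_k$ are independent of $X$. Hence
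\[
I(X;Z)=KmH(G)+\frac K2\,s\,\mathbb E[\log(1+G)]\ge2Km+\tfrac5{16}sK-o(K).
\]
Bob recovers $Z$ from $Y$ except with probability $O(m^{-2})$, and $Z$ takes $2^{O(m^5\log m)}$ values. Fano's inequality gives $H(Z|Y)=O(m^3\log m)=o(K)$. Therefore
\[
I(X;Y)\ge I(X;Z)-H(Z|Y)\ge2Km+\tfrac5{16}sK-o(K),
\]
which exceeds $n$ for large $m$. By the channel coding theorem \cite[Chapter 7]{ct}, the capacity of this layout is at least $I(X;Y)/n>1$. \hfill$\square$

\end{document}
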